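# On the exact efficiency bound for estimating the proportion of true null hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the weight $\theta$ in the mixture $\theta+(1-\theta)f$ that describes $p$-values in large-scale testing. When $f$ is nonincreasing and vanishes on an interval of length $\delta$, Nguyen and Matias showed that the normalised quadratic risk is at least $\theta(1/\delta-\theta)$, and is infinite if $\delta=0$. This bound does not account for $\delta$ being unknown. We replace it by one that does. For every estimator, the normalised maximal risk is at least $(2+o(1))\,\theta\log(1/\delta)/\delta$ as $\delta\to0$. The constant $2$ becomes $4$ when the position of the interval is also unknown. When $\delta=0$, we find the exact rate and constant under any prescribed bound on the decay of $f$, among estimators that have parametric risk at one distribution with $\delta>0$. For each shape constraint, a single histogram based estimator attains all these bounds. We also determine the optimal trade-off between the risks at two fixed values of $\delta$.

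## 1 Introduction

Procedures that control the false discovery rate (Benjamini and Hochberg, 1995) gain power from an accurate estimate of the proportion $\theta$ of true null hypotheses. The usual model treats the $p$-values $X_1,\dots,X_n$ as independent, with density
$$g(x)=\theta+(1-\theta)f(x),\qquad x\in[0,1],$$
where the alternative density $f$ is unknown. Requiring that $f$ vanishes somewhere makes $\theta=\min g$ identifiable.

Nguyen and Matias (2014, Theorem 1 and Corollary 1) computed the efficient information for $\theta$ when $f$ is continuous and nonincreasing with zero set $[1-\delta,1]$. They deduced that $n$ times the local maximal quadratic risk is asymptotically at least
$$V(\delta)=\theta\Big(\frac1\delta-\theta\Big).$$
If $\delta>0$ is known, this value is attained by the estimator of Schweder and Spjøtvoll (1982) and Storey (2002),
$$S_n(\delta)=\frac1{n\delta}\sum_{i=1}^n\mathbf 1\{X_i\ge1-\delta\}.$$
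The bound leaves two questions open. It is computed along paths on which $\delta$ is constant, so it does not say what risk is possible when $\delta$ is unknown. When $\delta=0$, it gives no rate of convergence.

We answer both questions with one formula. Define the effective size of the zero set at resolution $r>0$ by
$$\delta_g(r)=\int_0^1\Big(1-\frac{g(x)-\theta}{r}\Big)_+^2dx,$$
which decreases to $\delta$ as $r\downarrow0$. The quantity that replaces $V(\delta)/n$ is $\rho_n^2$, where $\rho_n$ solves
$$n\rho_n^2=2\kappa\,(\theta+\rho_n)\,\frac{\log\big(e/\delta_g(\rho_n)\big)}{\delta_g(\rho_n)}.$$
Here $\kappa=1$ if $f$ is nonincreasing, and $\kappa=2$ if $f$ is only known to decrease and then increase. We prove nonasymptotic lower and upper bounds in terms of $\rho_n^2$. Their constants agree as $\delta_g(\rho_n)\to0$, which covers both small $\delta>0$ and $\delta=0$. In particular, $V(\delta)$ understates the maximal risk of every estimator by an unbounded factor as $\delta\to0$. For fixed $\delta>0$ we prove a second sharp inequality, which contains the bound $V(\delta)$. Our subject is the quadratic risk. We do not treat the separate question, raised by Nguyen and Matias, of efficiency in distribution at each fixed $g$.

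We now review what is known about estimators of $\theta$. For $\delta>0$, Nguyen and Matias obtained risks of order $1/n$, without sharp constants, for the minimum of a fine enough histogram and for a version of the procedure of Celisse and Robin (2010). For $\delta=0$, Genovese and Wasserman (2004) reached the rate $(\log n/n)^{1/3}$ under monotonicity and a Lipschitz condition. Neuvial (2013) obtained rates under known smoothness. Patra and Sen (2016) studied convergence in probability and confidence bounds in general mixtures with one known component.

Minimising upper confidence bounds over a family of sets, as we shall do, is an idea found in Blanchard, Lee and Scott (2010). Gao and Roquain (2026) use minima of Storey-type estimators to control the false discovery rate with optimal power. The closest work in our model is by Armstrong (2015), who tests $\theta\ge\theta_0$ adaptively over Hölder exponents $\beta\le1$ at the rate $(\log\log n/n)^{\beta/(2\beta+1)}$. That result concerns testing and does not identify the optimal constant.

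Our proofs also draw on the theory of adaptive estimation. The logarithmic price of adaptation under quadratic loss is due to Lepski (1990); see also Brown and Low (1996), and Cai and Low (2005) for general results up to constants. Exact constants on scales of smoothness classes were found by Lepski and Spokoiny (1997), Klemelä and Tsybakov (2001) and, for densities, Butucea (2001). From this literature we take the change of measure argument, and the principle that the least favourable perturbation is also the best kernel. What is new here is an exact constant that holds simultaneously for all moduli of decay, including flat and irregular ones. The trade-off at fixed $\delta$ reduces to a one-sided form of the Gaussian problem of Hodges and Lehmann (1952) and Bickel (1983). Bickel (1984) and Armstrong, Kline and Sun (2023) use such reductions in parametric problems.

Section 2 contains the lower bounds and Section 3 the estimators that attain them. Section 4 evaluates $\rho_n$ in two examples. The proofs are in Section 5, apart from four technical lemmas that are proved in Appendix A.

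## 2 Lower bounds for the quadratic risk when $\delta$ is unknown

Let $\mu$ be Lebesgue measure. For $\delta\in[0,1)$ we consider two sets of continuous densities on $[0,1]$.

- $\mathcal F^1_\delta$ consists of the nonincreasing ones with zero set $[1-\delta,1]$.
- $\mathcal F^2_\delta$ consists of those whose zero set is a nonempty interval of length $\delta$, and which are nonincreasing to its left and nondecreasing to its right.

The first is the class in Theorem 1 of Nguyen and Matias. The second corresponds to the shape assumption under which they study the Celisse–Robin procedure. For $\kappa\in\{1,2\}$, let
$$\mathcal P^\kappa_\delta=\{\theta+(1-\theta)f:\ \theta\in(0,1),\ f\in\mathcal F^\kappa_\delta\},\qquad \mathcal P^\kappa=\bigcup_{0\le\delta<1}\mathcal P^\kappa_\delta,$$
and write $\theta(g)=\min g$. The risk of an estimator $\hat\theta_n$ is $\mathcal R_n(g)=\mathbb E_g(\hat\theta_n-\theta(g))^2$. The normalised maximal risk of an estimator sequence is
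$$R^\kappa(\theta,\delta)=\lim_{a\downarrow0}\ \limsup_{n\to\infty}\ \sup\big\{n\mathcal R_n(g):\ g\in\mathcal P^\kappa_\delta,\ |\theta(g)-\theta|\le a\big\}.$$
The bound of Nguyen and Matias gives $R^1(\theta,\delta)\ge V(\delta)$, with equality for $S_n(\delta)$.

A *profile* is a continuous nondecreasing function $\omega:[0,1]\to[0,\infty)$ with $\omega(0)=0$. The profile $\omega_g$ of $g\in\mathcal P^\kappa$ is the nondecreasing rearrangement of $g-\theta(g)$. When $\kappa=1$, it is simply $\omega_g(t)=g(1-t)-g(1)$. Set
$$\delta_\omega(r)=\int_0^1\big(1-\omega(t)/r\big)_+^2\,dt,$$
so that $\delta_g=\delta_{\omega_g}$. This function is positive, continuous and nondecreasing, and it tends to $\mu(\omega=0)$ as $r\downarrow0$. For $\theta\in(0,1]$, let $\rho_n(\theta,\omega)$ be the solution $r>0$ of
$$\frac{nr^2}{\theta+r}=2\kappa\,\frac{\log(e/\delta_\omega(r))}{\delta_\omega(r)}.\tag{1}$$
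The left side increases from $0$ to $\infty$ and the right side is positive and nonincreasing, so the solution exists and is unique. It is continuous and increasing in $\theta$, and it tends to $0$ as $n\to\infty$.

**Theorem 1.** *Let $\kappa\in\{1,2\}$, $\delta_0\in(0,1)$, $g_0\in\mathcal P^\kappa_{\delta_0}$ and $\theta=\theta(g_0)$. Let $\omega$ be any profile, and put*
$$\delta=\mu(\omega=0),\qquad\rho=\rho_n(\theta,\omega),\qquad d=\delta_\omega(\rho),\qquad L=\log(e/d).$$
*Suppose that $\eta\in(0,1/3)$ satisfies $\rho\le\eta\theta/2$ and $d\le\eta^3\delta_0$. Then for every estimator there is $g\in\mathcal P^\kappa_\delta$, with $\|g-g_0\|_\infty\le\rho$, $\theta(g)\le\theta$ and $\omega_g\le\omega$ on $[0,\delta_0]$, such that*
$$\mathcal R_n(g)\ge(1-3\eta)^2\rho^2\Big(1-\eta-\frac8{\eta^2L}-\frac{32\,d^{\eta/2}}{\theta\delta_0\eta^4}\;n\mathcal R_n(g_0)\Big).$$

The density $g$ is close to $g_0$, but its alternative component has a smaller zero set. Such perturbations do not appear in a tangent set computed with $\delta$ fixed.

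To describe the case $\delta=0$, fix $\delta_0\in(0,1)$ and a profile $\omega$ that is positive on $(0,1]$. Let
$$\mathcal C^\kappa(\omega)=\{g\in\mathcal P^\kappa_0:\ \omega_g\le\omega\text{ on }[0,\delta_0]\}.$$

**Corollary 1.** *Let $\hat\theta_n$ be any estimator sequence.*

*i) For every $\theta\in(0,1)$,*
$$\liminf_{\delta\downarrow0}\ \frac{\delta}{\log(1/\delta)}\,R^\kappa(\theta,\delta)\ge2\kappa\theta.$$

*ii) If $\mathcal R_n(g_0)=O(1/n)$ for at least one $g_0\in\mathcal P^\kappa_{\delta_0}$, then*
$$\liminf_{n\to\infty}\ \sup_{g\in\mathcal C^\kappa(\omega)}\frac{\mathcal R_n(g)}{\rho_n(\theta(g),\omega)^2}\ge1.$$

*iii) Let $\kappa=1$. If $\mathcal R_n(g_0)=O(1/n)$ for each $g_0\in\bigcup_{\delta>0}\mathcal P^1_\delta$, then there is $g\in\mathcal C^1(\omega)$, not depending on $n$, such that*
$$\limsup_{n\to\infty}\frac{\mathcal R_n(g)}{\rho_n(\theta(g),\omega)^2}\ge1.$$

Part i) makes no assumption on the estimator. Some assumption is needed in ii): if $\kappa=1$ and the profile $\omega(t)=t$ is known, then $S_n(n^{-1/3})$ has risk $O(n^{-2/3})$, with no logarithm. The assumption in ii) only asks that the parametric rate be kept at one distribution where it is available.

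We now turn to fixed values of $\delta$. Let $Z$ be standard normal, with distribution function $\Phi$. For $s\in[0,\infty]$, define
$$H(s)=\inf\Big\{\sup_{b\ge0}\mathbb E\big(\psi(b+Z)-b\big)^2:\ \psi\text{ measurable},\ \mathbb E\psi(Z)^2\le s\Big\}.$$
Lemma 1 below shows that $H\ge1$, and that $H(s)\sim2\log(1/s)$ as $s\to0$.

**Theorem 2.** *Let $\theta\in(0,1)$, $0<\delta<\delta_0<1$ and $\Delta=V(\delta)-V(\delta_0)$. For any estimator sequence, write $R^1(\theta,\delta_0)=V(\delta_0)+\Delta s$. Then $s\in[0,\infty]$ and*
$$R^1(\theta,\delta)\ge V(\delta)+\Delta\,\big(H(s)-1\big).$$

**Remark 1.** Dropping the last term gives back the bound $V(\delta)$. Keeping it shows the cost of near efficiency. An estimator that comes within $\varepsilon$ of the bound on $\mathcal P^1_{\delta_0}$ has normalised maximal risk at least $(2+o(1))\Delta\log(\Delta/\varepsilon)$ on $\mathcal P^1_\delta$, as $\varepsilon/\Delta\to0$.

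## 3 Upper bounds for the quadratic risk and attainment of the lower bounds

### 3.1 A multiscale histogram estimator

Fix $\kappa\in\{1,2\}$ and $\varepsilon\in(0,1]$. The choice $\varepsilon=1$ suffices except in Remark 2. For each level $k\ge1$, let $\hat g_k$ be the histogram density estimator on the $2^k$ cells of length $2^{-k}$, and put
$$J_k=\lceil\sqrt k\rceil,\qquad \ell_k=\frac{J_k+1}{J_k}\,\log\Big(\frac{6k(k+1)}{\varepsilon}\,2^{\kappa k}\big(1+\sqrt{J_k+1}\big)^{J_k}\Big).$$
A *block* of level $k$ is a union of $J_k$ consecutive cells. When $\kappa=1$, we allow only the block containing the point $1$. In both cases there are at most $2^{(\kappa-1)k}$ blocks of level $k$.

For such a block $B$ and $v>0$, let
$$Q_B(v)=\frac nv\int_B(v-\hat g_k)_+^2\,d\mu.$$
This function is continuous, goes from $0$ to $\infty$, and is strictly increasing where it is positive. Let $U_B$ be the unique solution of $Q_B(U_B)=2\ell_k$. It is the highest level $v$ below which the histogram on $B$ shows no significant deficit. Our estimator is
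$$\hat\theta^\star_n=\min\Big(1,\ \inf_BU_B\Big),$$
where $B$ ranges over the blocks of all levels. Since $Q_B(v)\le nvJ_k2^{-k}$ and $2\ell_k\ge J_k$, we have $U_B\ge2^k/n$. Hence only the levels with $2^k\le n$ need to be computed.

**Theorem 3.** *There is a constant $C$, depending only on $\varepsilon$, with the following property. Let $n\ge1$, $g\in\mathcal P^\kappa$ and $\theta=\theta(g)$. Then*
$$\mathbb E_g(\theta-\hat\theta^\star_n)_+^2\le\varepsilon\theta/n.\tag{2}$$
*Moreover, if $r>0$ and $0<d\le\delta_g(r)$ satisfy $nr^2d\ge2\kappa(\theta+r)L$, where $L=\log(e/d)$, then*
$$\mathbb E_g(\hat\theta^\star_n-\theta)^2\le\big(1+CL^{-1/6}\big)\,r^2.\tag{3}$$
*In particular, (3) holds with $r=\rho_n(\theta,\omega_g)$ and $d=\delta_g(r)$.*

**Corollary 2.** *The estimator $\hat\theta^\star_n$ has the following properties.*

*i) For all $\theta,\delta\in(0,1)$, the risk $R^\kappa(\theta,\delta)$ is finite, and*
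$$R^\kappa(\theta,\delta)\sim\frac{2\kappa\theta\log(1/\delta)}{\delta}\quad\text{as }\delta\downarrow0.$$

*ii) For every $\delta_0\in(0,1)$ and every profile $\omega$ that is positive on $(0,1]$,*
$$\lim_{n\to\infty}\ \sup_{g\in\mathcal C^\kappa(\omega)}\frac{\mathcal R_n(g)}{\rho_n(\theta(g),\omega)^2}=1.$$

Thus $\hat\theta_n^\star$ satisfies the hypotheses of Corollary 1 and attains all three of its bounds, without using $\theta$, $\delta$ or $\omega$. The remainder in (3) decreases slowly, and we make no claim about the performance of the estimator in small samples.

**Remark 2.** These properties are compatible with near efficiency at any prescribed $\delta_0$. Let $\kappa=1$ and $\hat\theta_n'=\min(\hat\theta^\star_n,S_n(\delta_0))$. For all real $x,y$,
$$(\min(x,y)-\theta)^2\le(x-\theta)^2+(\theta-y)_+^2.$$
By (2), the risk of $\hat\theta'_n$ on $\mathcal P^1_{\delta_0}$ is therefore at most $(V(\delta_0)+\varepsilon\theta)/n$, for every $n$. Exchanging $x$ and $y$ shows that, everywhere on $\mathcal P^1$, it exceeds the risk of $\hat\theta^\star_n$ by at most $\mathrm{Var}\,S_n(\delta_0)\le1/(4n\delta_0^2)$. For fixed $\theta$, this is negligible in both limits of Corollary 2.

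### 3.2 Combining two Storey estimators

Let $0<\delta<\delta_0<1$. Given a function $\psi$, consider
$$\tilde\theta_n=S_n(\delta_0)-\hat\sigma_n\,\psi\Big(\frac{S_n(\delta_0)-S_n(\delta)}{\hat\sigma_n}\Big),\qquad\hat\sigma_n^2=\frac{S_n(\delta)+1/n}{n}\Big(\frac1\delta-\frac1{\delta_0}\Big).$$
These estimators show that Theorem 2 cannot be improved.

**Proposition 1.** *For all $s,\eta\in(0,\infty)$, there is $\psi$ such that, for every $\theta\in(0,1)$, the estimator $\tilde\theta_n$ satisfies*
$$R^1(\theta,\delta_0)\le V(\delta_0)+\Delta s,\qquad R^1(\theta,\delta)\le V(\delta)+\Delta\big(H(s)-1+\eta\big).$$

## 4 Examples

**Polynomial decay.** Let $\omega(t)=At^\alpha$ with $A,\alpha>0$. This includes the densities with $\delta=0$ simulated by Nguyen and Matias. For $r\le A$,
$$\delta_\omega(r)=\frac{2\alpha^2}{(\alpha+1)(2\alpha+1)}\Big(\frac rA\Big)^{1/\alpha}.$$
Equation (1) gives $\log(1/\delta_\omega(\rho_n))\sim(\log n)/(2\alpha+1)$, and then
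$$\rho_n\sim A^{\frac1{2\alpha+1}}\Big(\frac{\kappa\theta(\alpha+1)}{\alpha^2}\,\frac{\log n}n\Big)^{\frac\alpha{2\alpha+1}}.$$
For $\alpha=\kappa=1$, this is $(2A\theta\log n/n)^{1/3}$. So the rate of Genovese and Wasserman, including its logarithm, is optimal in quadratic risk among the estimators of Corollary 1 ii).

**Gaussian alternatives.** One-sided tests against a normal shift $\nu>0$ give $\omega(t)=c\,e^{\nu\Phi^{-1}(t)}$, where $c=(1-\theta)e^{-\nu^2/2}$. This function vanishes more slowly than any power of $t$. It is unbounded near $t=1$, which is harmless: the proof of Theorem 3 does not use boundedness, and truncating $\omega$ does not change $\rho_n$ for large $n$.

For $r=ce^{-\nu z}$ with $z>0$, we have
$$(1-e^{-\nu/z})^2\,\Phi(-z-1/z)\le\delta_\omega(r)\le\Phi(-z).$$
Hence $\log\delta_\omega(r)=-z^2/2+O(\log z)$, and (1) reads $\log n-2\nu z-z^2/2=O(\log z)$. It follows that $z=\sqrt{2\log n}-2\nu+o(1)$, so that
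$$\rho_n\sim(1-\theta)\,e^{3\nu^2/2}\,e^{-\nu\sqrt{2\log n}}.$$
The lower bound here concerns all densities that decay at least this fast. It does not apply to the smaller model of Gaussian mixtures.

## 5 Proofs

### 5.1 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.*

**Construction of the alternatives.** Put
$$r=(1-\eta)\rho,\qquad K=(r-\omega)_+,\qquad\tau=\mu(\omega<r)>0,\qquad m=\int_0^1K.$$
On $\{\omega<r\}$ we have $1-\omega/\rho\ge\eta$. Hence $\tau\le d/\eta^2\le\eta\delta_0$ and $m\le r\tau\le\eta r$. The function $K$ is continuous and nonincreasing, and it vanishes on $[\tau,1]$. Extend it by zero to $[0,\infty)$.

Let $I_0=\{g_0=\theta\}$. If $\kappa=1$, take $M=1$ and $K_1(x)=K(1-x)$. If $\kappa=2$, choose $M=\lfloor\delta_0/\tau\rfloor$ subintervals of $I_0$ of length $\tau$ with disjoint interiors. Call their centres $x_j$ and set $K_j(x)=K(2|x-x_j|)$. In both cases the $K_j$ are equimeasurable with $K$ and supported in $I_0$, the products $K_iK_j$ vanish for $i\ne j$, and
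$$M\ge\tfrac12\delta_0\eta^2d^{1-\kappa}.\tag{4}$$

Define $g_j=g_0-K_j+m$. This is a continuous density with the required shape. Its minimum is $\theta'=\theta-r+m\in(0,\theta)$, and
$$g_j-\theta'=(g_0-\theta)+(r-K_j).\tag{5}$$
The right side vanishes exactly on an interval of length $\delta$. Its restriction to $I_0$ is equimeasurable with $\min(\omega,r)$ on $[0,\delta_0]$. Therefore $g_j\in\mathcal P^\kappa_\delta$ and $\omega_{g_j}\le\omega$ on $[0,\delta_0]$. Also, $\|g_j-g_0\|_\infty\le r$.

**Likelihood ratios.** Let $P_j$ be the law of the sample under $g_j$. Put $\Lambda_j=dP_j/dP_0$ and $u_j=(m-K_j)/g_0$. Then $u_j\ge-\eta/2$ and $\int u_jg_0=0$. Since $g_0\ge\theta$ and $\int K^2=r^2\delta_\omega(r)\le r^2d$, equation (1) gives
$$n\int u_j^2g_0\le\frac{nr^2d}\theta\le2\kappa L(1-\eta)^2(1+\eta/2)\le\kappa L(1-\eta)(2-\eta).$$
For $u\ge-\eta/2$, we have
$$(1+u)\log(1+u)\le u+\frac{u^2}{2-\eta},\qquad(1+u)\log^2(1+u)\le u^2.$$
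The first inequality follows from Taylor's formula, and the second from $|\log y|\le|y-1|/\sqrt y$. So under $P_j$, the variable $\log\Lambda_j$ has mean at most $(1-\eta)\kappa L$ and variance at most $2\kappa L$. By Chebyshev's inequality,
$$P_j\big(\Lambda_j>e^2d^{-\kappa+\eta/2}\big)\le P_j\big(\log\Lambda_j>(1-\eta/2)\kappa L\big)\le\frac8{\eta^2L}.$$
For distinct $i,j\ge1$,
$$\int\frac{g_ig_j}{g_0}=1+m^2\int\frac1{g_0}-\frac{2m^2}\theta\le1.$$
Thus $\mathbb E_j\Lambda_i\le1$, and Markov's inequality gives $P_j(M^{-1}\sum_{i\ne j}\Lambda_i>1/\eta)\le\eta$.

Let $\bar P=M^{-1}\sum_{j=1}^MP_j$ and $\bar\Lambda=d\bar P/dP_0$. Using (4) and $2e^2+1\le16$, we obtain
$$\bar P(\bar\Lambda>\Gamma)\le\eta+\frac8{\eta^2L},\qquad\text{where }\Gamma=\frac{16\,d^{-1+\eta/2}}{\delta_0\eta^2}.$$

**Change of measure.** Let $E=\{\hat\theta_n<\theta-\eta r\}$. By (1), we have $r^2\ge\rho^2/4\ge\theta/(2nd)$. Therefore
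$$P_0(E)\le\frac{\mathcal R_n(g_0)}{\eta^2r^2}\le\frac{2d\,n\mathcal R_n(g_0)}{\eta^2\theta},$$
and
$$\bar P(E)\le\Gamma P_0(E)+\bar P(\bar\Lambda>\Gamma)\le\frac{32\,d^{\eta/2}}{\theta\delta_0\eta^4}\,n\mathcal R_n(g_0)+\eta+\frac8{\eta^2L}.$$
Some $j\ge1$ satisfies $P_j(E)\le\bar P(E)$. Outside $E$,
$$\hat\theta_n-\theta'\ge r-m-\eta r\ge(1-2\eta)r\ge(1-3\eta)\rho.$$
The theorem follows with $g=g_j$. ∎

*Proof of Corollary 1.*

i) If $R^\kappa(\theta,\delta)=\infty$ for every $\delta\in(0,1)$, there is nothing to prove. Otherwise choose $\delta_0\in(0,1)$ with $R_0=R^\kappa(\theta,\delta_0)<\infty$, and choose $g_0\in\mathcal P^\kappa_{\delta_0}$ with minimum $\theta$. Fix $\eta\in(0,1/3)$ and $0<\delta<\eta^3\delta_0$, and take $\omega(t)=(t-\delta)_+$. As $n\to\infty$, we have $\rho\to0$, $d\to\delta$ and $n\rho^2\to2\kappa\theta\log(e/\delta)/\delta$. Theorem 1 yields
$$R^\kappa(\theta,\delta)\ge(1-3\eta)^2\,\frac{2\kappa\theta\log(e/\delta)}\delta\Big(1-\eta-\frac8{\eta^2\log(e/\delta)}-\frac{32R_0\delta^{\eta/2}}{\theta\delta_0\eta^4}\Big).$$
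Let $\delta\to0$ and then $\eta\to0$.

ii) Here $\rho\to0$ and $d\to0$. The density $g$ given by Theorem 1 lies in $\mathcal C^\kappa(\omega)$ and satisfies $\rho_n(\theta(g),\omega)\le\rho$. The lower limit is therefore at least $(1-3\eta)^2(1-\eta)$, for every $\eta\in(0,1/3)$.

iii) We use a standard category argument. Let $\mathcal E$ be the set of $g\in\mathcal P^1$ with $\omega_g\le\omega$ on $[0,\delta_0]$, equipped with the uniform norm. It is a nonempty, relatively open subset of a closed subset of $C[0,1]$, so it is a Baire space. For $N\ge2$, let $O_N$ be the set of $g\in\mathcal E$ such that $g(1-1/N)>g(1)$ and
$$\mathcal R_n(g)>(1-1/N)\,\rho_n(\theta(g),\omega)^2\quad\text{for some }n\ge N.$$
By Fatou's lemma, $\mathcal R_n$ is lower semicontinuous. Hence $O_N$ is open.

To see that $O_N$ is dense, take $g\in\mathcal E$ and $0<c<g(0)-g(1)$. Let $g_0=\max(g,\theta(g)+c)-c'$, where $c'\in(0,c)$ makes $g_0$ a density. Then $\|g_0-g\|_\infty\le c$, $\omega_{g_0}=(\omega_g-c)_+$, and $g_0\in\mathcal P^1_{\delta_1}$ for some $\delta_1\in(0,1)$.

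Apply the construction of Theorem 1 to $g_0$, $\delta_1$ and $\omega$. By (5), the resulting density has profile $(\omega_g-c)_++\min(\omega,r)$. Once $r\le c$, this is at most $\omega$ on $[0,\delta_0]$. These densities belong to $\mathcal P^1_0$ and converge to $g_0$ as $n\to\infty$. As in ii), they lie in $O_N$ when $\eta$ is small and $n$ is large. Since $c$ is arbitrarily small, $O_N$ is dense.

By Baire's theorem, $\bigcap_NO_N$ is nonempty. Each of its elements has the stated properties. ∎

### 5.2 Proof of Theorem 2

**Lemma 1.** *The function $H$ is nonincreasing, finite and continuous on $(0,\infty]$, and it equals $1$ on $[1/2,\infty]$. Moreover, $H(s)\sim2\log(1/s)$ as $s\downarrow0$, and $H(0)=\infty$.*

Write $V_0=V(\delta_0)$, $R=R^1(\theta,\delta)$ and $R_0=R^1(\theta,\delta_0)$. We may assume that $\min(R,R_0)<\infty$.

For $(a,b)\in\mathbb R^2$ and large $n$, let $g_{n,a,b}$ be the density that

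- is constant on each of $[0,1-\delta_0)$, $[1-\delta_0,1-\delta)$ and $[1-\delta,1]$;
- has average $\theta+a/\sqrt n$ on $[1-\delta_0,1]$;
- equals $\theta+(a-b\sqrt\Delta)/\sqrt n$ on $[1-\delta,1]$.

If $b\ge0$ and $n$ is large, this density is nonincreasing. It is then an almost everywhere limit of members of $\mathcal P^1_\delta$ with the same minimum. Indeed, in its component $f$, replace the jumps by steep linear pieces to their left, add a small multiple of $(1-\delta-x)_+$, and renormalise. If $b=0$, the same holds with $\delta_0$ in place of $\delta$. By Fatou's lemma, $\limsup_nn\mathcal R_n(g_{n,a,b})$ is at most $R$ for $b\ge0$, and at most $R_0$ for $b=0$.

These densities form a smooth trinomial model. The maximum likelihood estimator of $(a,b)$ is
$$\Big(\sqrt n\,\big(S_n(\delta_0)-\theta\big),\ \sqrt{n/\Delta}\,\big(S_n(\delta_0)-S_n(\delta)\big)\Big).$$
At $(0,0)$ we have $n\,\mathrm{Cov}(S_n(\delta),S_n(\delta_0))=V_0$, so the inverse Fisher information is $\mathrm{diag}(V_0,1)$.

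The sequence $\sqrt n(\hat\theta_n-\theta)$ is tight under $(0,0)$. By Le Cam's third lemma, it converges in law under every $(a,b)$ along one subsequence. In a smooth parametric model, such a family of limits is the family of laws of a randomised statistic in the Gaussian limit experiment (van der Vaart, 1998, Theorem 7.10). So there is $T=T(Y,D,W)$, where $Y\sim N(a,V_0)$, $D\sim N(b,1)$ and the uniform variable $W$ are independent, such that for all $a$,
$$\mathbb E_{a,b}(T-a+b\sqrt\Delta)^2\le R\quad(b\ge0),\qquad\mathbb E_{a,0}(T-a)^2\le R_0.$$

Give $a$ the prior $N(0,t)$ and put $c=t/(t+V_0)$. Then $a-cY$ is centred, has variance $cV_0$, and is independent of $(Y,D,W)$. The law of $(Y,W)$ does not depend on $b$. Define $\psi(x)=\Delta^{-1/2}\,\mathbb E[cY-T(Y,x,W)]$, which is finite for almost every $x$. Jensen's inequality gives
$$\mathbb E_b(T-a+b\sqrt\Delta)^2=cV_0+\mathbb E_b(T-cY+b\sqrt\Delta)^2\ge cV_0+\Delta\,\mathbb E(\psi(b+Z)-b)^2.$$
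For $b=0$, this shows that $\mathbb E\psi(Z)^2\le s+(1-c)V_0/\Delta$. Taking the supremum over $b\ge0$ then gives
$$R\ge cV_0+\Delta\,H\big(s+(1-c)V_0/\Delta\big).$$
Let $t\to\infty$. We obtain $s\ge0$ and, by Lemma 1, $R\ge V_0+\Delta H(s)$. This is the claimed inequality. ∎

### 5.3 Proofs from Section 3

In the next two lemmas, $g\ge\theta>0$ is any density and $B$ is a block of level $k$. We write $\bar g=\mathbb E_g\hat g_k$ for the function obtained by averaging $g$ over the cells.

**Lemma 2.** *We have*
$$\mathbb E_g(\theta-U_B)_+^2\le\frac{\varepsilon\theta}n\,\frac{2^{(1-\kappa)k}}{k(k+1)}.$$

**Lemma 3.** *If $v>\theta$ satisfies $n\int_B(v-\bar g)_+^2\ge2\ell_kv$, then*
$$\mathbb E_g(U_B-\theta)_+^2\le(v-\theta)^2\big(1+\sqrt{2/\ell_k}\big)^2.$$

*Proof of Theorem 3.* Since $(\theta-\hat\theta^\star_n)_+^2\le\sum_B(\theta-U_B)_+^2$, summing Lemma 2 over the blocks gives (2).

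For (3), we look for one block to which Lemma 3 applies. Put $\zeta=L^{-1/6}\in(0,1]$, and choose $k$ so that $h=2^{-k}$ lies in $(\zeta d/8,\zeta d/4]$. Then
$$L\le k\log2\le L+\tfrac16\log L+2.$$
By definition, $\ell_k\ge\kappa k\log2$ and $\ell_k=\kappa k\log2+O(\sqrt k\log(k+1))$. So there is $C_1>0$, depending only on $\varepsilon$, such that
$$J_k\ge\zeta^{-3},\qquad L\le\ell_k\le\kappa L(1+C_1\zeta).$$
Let $C_2=16(1+C_1)$, $\lambda=1+C_2\zeta$ and $v=\theta+\lambda r$. Since $v\le\lambda(\theta+r)$, the hypothesis on $r$ and $d$ gives
$$2\ell_kv/n\le\lambda(1+C_1\zeta)\,r^2d.\tag{6}$$
The set $I=\{g<\theta+r\}$ is an interval, and it contains the point $1$ if $\kappa=1$. We distinguish two cases.

*Case 1: $I$ contains at least $J_k$ cells.* Then it contains a block $B$, on which $v-\bar g\ge C_2\zeta r$. Therefore
$$\int_B(v-\bar g)_+^2\ge C_2^2\zeta^2r^2J_kh\ge\frac{C_2^2}8\,r^2d\ge(1+C_2)(1+C_1)\,r^2d.$$
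This is at least the right side of (6).

*Case 2: $I$ contains fewer than $J_k$ cells.* Then one block $B$ covers all these cells. For $0<u<r^2$, the set $\{(\theta+r-g)_+^2>u\}$ is a subinterval of $I$. The cells contained in it cover all of it except a set of measure at most $2h$. They lie in $B$, and $(\theta+r-\bar g)_+^2>u$ on them. Integrating over $u$ yields
$$\int_B(\theta+r-\bar g)_+^2\ge r^2\big(\delta_g(r)-2h\big)\ge r^2d\,(1-\zeta/2).$$
As $\bar g\ge\theta$, we have $(v-\bar g)_+\ge\lambda(\theta+r-\bar g)_+$. Hence $\int_B(v-\bar g)_+^2\ge\lambda^2(1-\zeta/2)r^2d$. This is again at least the right side of (6), because
$$\lambda(1-\zeta/2)\ge1+(C_2-1)\zeta/2\ge1+C_1\zeta.$$

In both cases Lemma 3 applies to $B$ and $v$. Using $\hat\theta^\star_n\le U_B$, inequality (2) and $\theta/n\le r^2/(2L)$, we obtain
$$\mathbb E_g(\hat\theta^\star_n-\theta)^2\le\lambda^2\big(1+\sqrt{2/L}\big)^2r^2+\frac{r^2}{2L}.$$
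This proves (3). ∎

*Proof of Corollary 2.*

i) For $g\in\mathcal P^\kappa_\delta$, we have $\delta_g(r)\ge\delta$ for all $r$. Apply (3) with $d=\delta$ and with the solution $r>0$ of $nr^2\delta=2\kappa(\theta(g)+r)\log(e/\delta)$. This solution tends to $0$ uniformly in $g$, so
$$R^\kappa(\theta,\delta)\le\Big(1+C\big(\log(e/\delta)\big)^{-1/6}\Big)\frac{2\kappa\theta\log(e/\delta)}\delta.$$
Corollary 1 i) gives the matching lower bound.

ii) For $g\in\mathcal C^\kappa(\omega)$, take $r=\rho_n(\theta(g),\omega)$ and $d=\delta_\omega(r)$. Since $r\le\rho_n(1,\omega)$, both $r$ and $d$ tend to $0$ uniformly in $g$. Once $r\le\omega(\delta_0)$, the integral defining $d$ involves only $[0,\delta_0]$, and so $d\le\delta_g(r)$. By (3), the upper limit is at most $1$. By part i), Corollary 1 ii) applies and gives the reverse inequality. ∎

**Lemma 4.** *For all $s,\eta\in(0,\infty)$, there is a continuous, compactly supported function $\phi$ such that $\psi(x)=x_++\phi(x)$ satisfies*
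$$\mathbb E\psi(Z)^2<s,\qquad\sup_{b\ge0}\mathbb E(\psi(b+Z)-b)^2<H(s)+\eta.\tag{7}$$

*Proof of Proposition 1.* Take $\psi$ from Lemma 4, and write $S=S_n(\delta)$ and $S_0=S_n(\delta_0)$. It suffices to bound the limit of $n\mathcal R_n(g_n)$ along any subsequence with $g_n\in\mathcal P^1_\delta\cup\mathcal P^1_{\delta_0}$ and $\theta_n=\theta(g_n)\to\theta$. We have $\mathbb ES=\theta_n\le\mathbb ES_0$. Passing to a further subsequence, we may assume that
$$\sqrt{n/\Delta}\,(\mathbb ES_0-\theta_n)\to b\in[0,\infty].$$

The estimator can be written as $\tilde\theta_n=\min(S,S_0)-\hat\sigma_n\phi((S_0-S)/\hat\sigma_n)$. Hence
$$|\tilde\theta_n-\theta_n|\le|S-\mathbb ES|+|S_0-\mathbb ES_0|+\hat\sigma_n\|\phi\|_\infty.$$
The variable $n\hat\sigma_n^2$ is bounded and tends to $\Delta$ in probability. Thus $\sqrt n(\tilde\theta_n-\theta_n)$ has bounded fourth moments, and it is enough to identify its limit law.

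If $b=\infty$, then $\tilde\theta_n=S$ with probability tending to one, and the limiting risk is $V(\delta)$. If $b<\infty$, the central limit theorem for triangular arrays gives the limit $Y+\sqrt\Delta\,(b-\psi(b+Z))$, where $Y\sim N(0,V(\delta_0))$ is independent of $Z$. The limiting risk is then
$$V(\delta_0)+\Delta\,\mathbb E(\psi(b+Z)-b)^2.$$
On $\mathcal P^1_{\delta_0}$ we always have $b=0$. Both claims now follow from (7) and $H\ge1$. ∎

## Appendix A. Proofs of technical lemmas

### A.1 Proof of Lemma 1

The function $H$ is nonincreasing by definition. It is convex because both the objective and the constraint are convex in $\psi$. The van Trees inequality, with a squared sine prior on $[0,m]$, gives $H\ge(1+4\pi^2/m^2)^{-1}$ for every $m$. Hence $H\ge1$.

For $\psi(x)=(x-\lambda)_+$ with $\lambda\ge0$, we have $\mathbb E\psi(Z)^2\le\frac12e^{-\lambda^2/2}$. Also, $|\psi(b+Z)-b|\le|Z-\lambda|$ for $b\ge0$. Therefore
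$$H(s)\le1+2\log\big(1/(2s)\big),\qquad0<s\le1/2.$$
This proves finiteness and $H=1$ on $[1/2,\infty]$. Continuity follows from convexity.

Conversely, suppose that $\mathbb E\psi(Z)^2\le s$, so that $P(\psi(Z)>1)\le s$. By the Neyman–Pearson lemma,
$$P(\psi(b+Z)\le1)\ge\Phi(z_s-b),\qquad\text{where }z_s=\Phi^{-1}(1-s)\sim\sqrt{2\log(1/s)}.$$
For small $s$, the choice $b=z_s-\sqrt{z_s}$ gives $H(s)\ge(b-1)^2\Phi(\sqrt{z_s})\sim2\log(1/s)$. Monotonicity then gives $H(0)=\infty$. ∎

### A.2 Proof of Lemma 2

Write $h=2^{-k}$, $J=J_k$, $\ell=\ell_k$ and $U=U_B$. Let $N_1,\dots,N_J$ be the counts of the cells of $B$. Their probabilities $p_j$ are at least $\theta h$. For $t_1,\dots,t_J\ge0$,
$$\mathbb Ee^{-\sum_jt_jN_j}=\Big(1-\sum_jp_j(1-e^{-t_j})\Big)^n\le\exp\Big(-n\theta h\sum_j\big(t_j-t_j^2/2\big)\Big).$$
So the variables $Z_j=(n\theta h-N_j)/\sqrt{n\theta h}$ satisfy
$$\mathbb Ee^{\sum_jy_jZ_j}\le e^{\sum_jy_j^2/2}\qquad\text{for all }y\in[0,\infty)^J.\tag{8}$$
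Note that $Q_B(\theta)=\sum_j(Z_j)_+^2$.

Put $\gamma=J/(J+1)\ge1/2$. Let $\pi$ be the sum of the unit mass at $0$ and the law of $\sqrt\gamma\,|Z|$. Then
$$e^{\gamma z_+^2/2}\le\int e^{yz}\,\pi(dy)\quad(z\in\mathbb R),\qquad\int e^{y^2/2}\,\pi(dy)=1+\sqrt{J+1}.$$
Integrating (8) against $\pi^{\otimes J}$ gives
$$\mathbb Ee^{\gamma Q_B(\theta)/2}\le\big(1+\sqrt{J+1}\big)^J.$$

Next, write
$$Q_B(v)=nh\sum_j\Big(\sqrt v-\frac{N_j}{nh\sqrt v}\Big)_+^2,$$
and suppose that $U<\theta$. At least one of the positive parts is nonzero at $v=U$. It increases by at least $\sqrt\theta-\sqrt U$ when $v$ moves to $\theta$, and the others do not decrease. Hence
$$Q_B(\theta)\ge2\ell+nh\big(\sqrt\theta-\sqrt U\big)^2\ge2\ell+\frac{nh(\theta-U)^2}{4\theta}.$$
Using $y_+\le\frac2{e\gamma}e^{\gamma y/2}$ and $16/e\le6$, we conclude that
$$\mathbb E(\theta-U)_+^2\le\frac{4\theta}{nh}\,\mathbb E\big(Q_B(\theta)-2\ell\big)_+\le\frac{6\theta\,2^k}n\big(1+\sqrt{J+1}\big)^Je^{-\gamma\ell}.$$
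Substituting the value of $\ell_k$ completes the proof. ∎

### A.3 Proof of Lemma 3

Write $U=U_B$ and $\ell=\ell_k$. Let
$$K=(v-\bar g)_+\mathbf 1_B,\qquad w=K\Big/\!\int K,\qquad q=\int wK=\|w\|_2\|K\|_2.$$
Since $K\le v-\theta$, we have $q\le v-\theta$. The hypothesis states that $2\ell v/n\le\|K\|_2^2$.

The function $w$ is constant on cells, so $\int w\hat g_k=n^{-1}\sum_iw(X_i)$. This variable has mean $\int w\bar g=v-q$. Write it as $v-q+\xi$. Since $\bar g\le v$ wherever $w>0$,
$$\mathbb E\xi^2\le\frac1n\int w^2\bar g\le\frac{v\|w\|_2^2}n\le\frac{q^2}{2\ell}.$$
By the Cauchy–Schwarz inequality and the definition of $U$,
$$U-(v-q+\xi)\le\int w\,(U-\hat g_k)_+\le\|w\|_2\sqrt{2\ell U/n}\le q\sqrt{U/v}\le q+\frac{q(U-v)}{2v}.$$
As $q\le v$, it follows that $(U-v)_+\le2|\xi|$. Thus $(U-\theta)_+\le v-\theta+2|\xi|$, and Minkowski's inequality gives the result. ∎

### A.4 Proof of Lemma 4

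Let $\|\cdot\|_b$ be the norm of $L^2(N(b,1))$. By continuity of $H$, some measurable $\psi$ satisfies (7). We modify it in three steps, each of which preserves these strict inequalities.

First, replace $\psi$ by $\psi\mathbf 1_{[-M,\infty)}$. The first quantity in (7) does not increase. The second increases by at most $\sup_{b\ge0}b^2\Phi(-M-b)$, which is small for large $M$. Now $\phi=\psi-x_+$ vanishes on $(-\infty,-M)$ and satisfies $\sup_{b\ge0}\|\phi\|_b<\infty$. It follows that $\sup_y\int_y^{y+1}\phi^2<\infty$, and therefore
$$A=\sup_{b\ge0}\|(x-b)\phi\|_b<\infty.$$

Second, replace $\phi$ by $\chi\phi$, where $\chi(x)=(1-|x|/M')_+$. We have
$$x_++\chi\phi-b=\chi(b)(\psi-b)+\big(1-\chi(b)\big)(x_+-b)+\big(\chi-\chi(b)\big)\phi.$$
For $b\ge0$, the norm $\|\cdot\|_b$ of this function is at most
$$\chi(b)\|\psi-b\|_b+1-\chi(b)+A/M'.$$
Since $\chi(0)=1$ and $H(s)\ge1$, both inequalities in (7) persist for large $M'$.

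Finally, $\chi\phi$ belongs to $L^2(\mathbb R,dx)$, so it can be approximated in that space by continuous, compactly supported functions. Every norm $\|\cdot\|_b$ is dominated by the norm of $L^2(\mathbb R,dx)$. A close enough approximation therefore satisfies (7). ∎
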